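# Linear Quadratic Gaussian Control of a Backward Stochastic Differential Equation with Noisy Observation of Its State

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear quadratic control of a backward stochastic differential equation (BSDE) whose controller sees only a noisy linear measurement of the backward state. The coefficients are deterministic, the generator does not contain the diffusion terms, and the terminal state is Gaussian and independent of the sensor noise. We prove that linear feedback can be worse than nonlinear feedback by an arbitrarily large factor, already for a scalar system with one controller and perfect recall. The nonlinear law is bounded and has a unique closed-loop solution. In every dimension and for every sensor, we construct a best linear control from a coupled system of matrix differential equations. For sufficiently small sensor gain, it is optimal among all admissible controls. For sufficiently large gain, no bounded admissible control improves on it, provided that the sensor and the terminal noise are nondegenerate and one weighting matrix is Lipschitz.

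**Keywords:** Linear quadratic Gaussian control; backward stochastic differential equation; partial observation; separation principle; Witsenhausen's counterexample.

**Mathematics Subject Classification:** 93E20, 60H10, 93E11

## 1 Introduction

The solution of a BSDE is a conditional expectation of future quantities, such as the price of a claim or a recursive utility [1, 2]. Lim and Zhou [3] solved the linear quadratic (LQ) control problem of a BSDE under complete information, and Sun and Wang [4] treated random coefficients. Huang, Wang and Xiong [5] gave a maximum principle for controls adapted to a prescribed subfiltration. Wang, Wang and Yan [6] found the optimal feedback when the controller observes one of two driving Brownian motions, and Li, Yu and Yue [7] allowed indefinite weights.

In these works the information does not depend on the control. The classical linear quadratic Gaussian (LQG) problem is different, because the controller measures the state itself. For a forward equation, Wonham's separation theorem [8] says that linear feedback of the Kalman filter is optimal and that the filter does not depend on the cost. One can subtract the effect of past controls from the observation and work with the uncontrolled observation [9]. Wang, Wu and Xiong [10] used this device for forward-backward systems in which the forward component is measured.

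We ask what happens when the *backward* state is measured:
$$dO=FY\,dt+dW_1 .$$
The information structure of [6] is the case $F=0$. Since $Y_t$ depends on the controls used after time $t$, the controller's future actions change its present measurements, and this effect cannot be subtracted.

The closest earlier work known to us is in monetary economics. Svensson and Woodford [11] studied a discrete-time model with forward-looking indicators. Working with linear policies, they found that certainty equivalence holds and separation fails. Hauk, Lanteri and Marcet [12] studied policy with endogenous signals in nonlinear models. In control theory, linear laws can lose their optimality when two controllers have different information, as Witsenhausen [13] showed. Mitter and Sahai [14] used quantizers to make that loss unbounded, and the optimality of affine laws in the same two-stage problem is studied in [15, 16]. Linear laws can also fail when the observation is bilinear [17]. Our problem has a single controller, perfect recall and a linear observation.

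Our results, all under Assumptions A1–A2 below, are as follows.

(i) Linear feedback is not optimal in general. In a scalar example with any nonzero sensor gain, the ratio of the best linear cost to the optimal cost tends to infinity as the control weight tends to zero (Theorem 5.1). The nonlinear law is bounded and has a unique closed-loop solution, so the improvement does not come from selecting among equilibria.

(ii) In every dimension and for every $F$, a best linear control exists and is generated by a compensator of dimension $2n$. Its gains solve a two-point system of matrix equations, which we prove to be solvable without any smallness or controllability condition (Theorem 3.1).

(iii) For sufficiently weak sensors, this control is the unique optimum among all admissible controls (Theorem 4.1). Even then, the filter can depend on the cost, and the device of [9, 10] can give the wrong value (Section 5.1).

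(iv) For sufficiently strong sensors satisfying the additional Assumption A3, no bounded admissible control improves on the best linear one (Theorem 4.2). In Witsenhausen's problem, strong signals are precisely where nonlinear laws win [13, 14]. The difference comes from an identity specific to backward equations (Lemma 4.2): the sensitivity of the measured signal to the hidden noise is tied to the diffusion term $Z_2$.

The proof of (i) borrows the idea of quantization from [13, 14]. Here the controller cannot quantize the hidden variable, and must instead make the backward equation do so. The proof of (iv) uses the interpretation of $Z$ as a derivative of $Y$ [2] and the score identity behind the Bayesian Cramér–Rao inequality [18].

Section 2 formulates the problem. Section 3 finds the best linear control, and Section 4 compares it with nonlinear controls. Section 5 treats two scalar systems, and Section 6 concludes.

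## 2 Preliminaries

Let $W=(W_1,W_2)$ be a standard Brownian motion in $\mathbb R^k\times\mathbb R^d$ on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}_{t\le T}$. For matrices, $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. We write $\|\cdot\|$ for the $L^2$ norm on $[0,T]\times\Omega$, and $\mathcal L^2_{\mathbb F}$ for the progressively measurable processes of finite norm. The constant $c$ may change from line to line. Time arguments are usually omitted.

For an $\mathbb R^m$-valued $v\in\mathcal L^2_{\mathbb F}$, the state $Y\in\mathbb R^n$ and the observation $O=O^v\in\mathbb R^k$ are given by
$$
\begin{aligned}
dY&=(AY+Bv)\,dt+Z_1\,dW_1+Z_2\,dW_2, & Y_T&=\zeta_T,\\
dO&=FY\,dt+dW_1, & O_0&=0 .
\end{aligned}\tag{2.1}
$$
The cost functional is
$$
J(v)=\frac12\mathbb E\Big[\langle GY_0,Y_0\rangle+\int_0^T\big(\langle HY,Y\rangle+\langle Rv,v\rangle+\langle N_1Z_1,Z_1\rangle+\langle N_2Z_2,Z_2\rangle\big)dt\Big].
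$$

**Assumption A1.** The matrix functions $A,B,F,\sigma$ are deterministic, measurable and bounded, and $\zeta_t=\zeta_0+\int_0^t\sigma\,dW_2$ with $\zeta_0\in\mathbb R^n$. We put $\Sigma=\sigma\sigma^\top$.

**Assumption A2.** The weights are deterministic, measurable, bounded and symmetric, with $G,H,N_1,N_2\ge0$ and $R\ge rI$ for some $r>0$.

Every $v\in\mathcal L^2_{\mathbb F}$ determines a unique state [1]. If tildes denote the differences between two controls and between their states, then
$$
\|\widetilde Y\|+\|\widetilde Z_1\|+\|\widetilde Z_2\|\le c\|\widetilde v\|,\tag{2.2}
$$
where $c$ depends only on $A,B,T$.

Let $\mathbb G^v=\{\mathcal G^v_t\}$ be the completed filtration of $O^v$. The set of admissible controls is
$$\mathcal V_{ad}=\{v\in\mathcal L^2_{\mathbb F}: v\text{ is }\mathbb G^v\text{-adapted}\}.$$

**Problem BLQG.** Minimize $J$ over $\mathcal V_{ad}$.

Let $\mathcal V_b$ consist of the bounded admissible controls, with no common bound imposed. Call a process *affine in $W$* if it has the form $\bar v_t+\int_0^tv(t,s)\,dW_s$ with deterministic square integrable coefficients. Let $\mathcal V_{lin}$ consist of the admissible controls that are affine in $W$. For such a control, $Y$ is affine in $W$ and $Z_1,Z_2$ are deterministic. By Gaussian conditioning, $v_t$ is an affine functional of the past observations.

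**Remark 2.1.** Conversely, suppose that $v\in\mathcal L^2_{\mathbb F}$ satisfies $v_t=\bar\gamma_t+\int_0^t\gamma(t,s)\,dO^v_s$ with deterministic square integrable coefficients. The projection onto the Wiener chaoses of order at most one commutes with $\mathbb E[\cdot|\mathcal F_t]$. Hence the projection of $v$ satisfies the same feedback law, belongs to $\mathcal V_{lin}$, and costs no more than $v$. Lower bounds on $\mathcal V_{lin}$ therefore apply to all such affine laws.

## 3 Decoupling and the best linear control

As in [3, 6], let $\Upsilon\ge0$ and $\Phi$ be the unique solutions of
$$
\begin{aligned}
\dot\Upsilon&=A\Upsilon+\Upsilon A^\top+\Upsilon H\Upsilon-BR^{-1}B^\top,&\Upsilon_T&=0,\\
\dot\Phi&=(A+\Upsilon H)\Phi,&\Phi_T&=I .
\end{aligned}\tag{3.1}
$$
We introduce four further $n\times n$ equations, with $S$ and $\Xi$ symmetric:
$$
\begin{aligned}
\dot P&=(A-UF)P,&P_T&=I,\\
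\dot S&=\Sigma-KK^\top,&S_0&=0,\\
\dot\Theta&=-(A-UF)^\top\Theta-(H-\Lambda F)PS+F^\top D^\top S-N_2P\Sigma,&\Theta_0&=0,\\
\dot\Xi&=\Phi^\top H\Phi-P^\top HP+DFP+(DFP)^\top,&\Xi_T&=0 .
\end{aligned}\tag{3.2}
$$
Here
$$
\begin{aligned}
K&=SP^\top F^\top,& D&=\Xi K-(\Phi-P)^\top\Lambda,\\
U&=(\Phi-P)K-\Upsilon\Lambda,& \Lambda&=N_1U-\Theta P^\top F^\top .
\end{aligned}\tag{3.3}
$$
The last two relations determine $U$ and $\Lambda$, because $I+\Upsilon N_1$ has a bounded inverse. The associated compensator is
$$
\begin{aligned}
v&=-R^{-1}B^\top\xi,& \widehat Y&=\Upsilon\xi+\Phi\widehat\zeta,\\
d\widehat\zeta&=K\,d\overline W,&\widehat\zeta_0&=\zeta_0,\\
d\xi&=-(A^\top\xi+H\widehat Y)\,dt-\Lambda\,d\overline W,&\xi_0&=-(I+G\Upsilon_0)^{-1}G\Phi_0\zeta_0,
\end{aligned}\tag{3.4}
$$
driven by $d\overline W=dO-F\widehat Y\,dt$. Note that $\xi_0=-G\widehat Y_0$.

We first describe all linear controls. Given any deterministic $U\in L^2$, define $P,S,K$ by the first two equations of (3.2) and $K=SP^\top F^\top$. Define $(\varepsilon,\overline W)$, starting from zero, by
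$$
d\varepsilon=\sigma\,dW_2-K\,d\overline W,\qquad d\overline W=FP\varepsilon\,dt+dW_1 .\tag{3.5}
$$
By the Kalman–Bucy theorem [19], $\overline W$ is a Brownian motion generating the same filtration $\mathbb G^U$ as
$$\overline O_t=\int_0^tFP\zeta\,ds+W_{1t}.$$
Moreover, $\varepsilon_t$ is independent of $\mathcal G^U_t$ with covariance $S_t$, and $\widehat\zeta=\zeta-\varepsilon$ is the filter of $\zeta$.

**Lemma 3.1.** *A control $v$ belongs to $\mathcal V_{lin}$ and has $Z_1=U$ if and only if it is affine in $\overline W$ and some process $\widehat Y$, affine in $\overline W$, satisfies*
$$
d\widehat Y=(A\widehat Y+Bv)\,dt+L\,d\overline W,\qquad \widehat Y_T=\widehat\zeta_T,\tag{3.6}
$$
*with $L=U+PK$. In this case $\mathbb G^v=\mathbb G^U$, $Y=\widehat Y+P\varepsilon$ and $Z_2=P\sigma$.*

*Proof.* Let $v\in\mathcal V_{lin}$ and $U=Z_1$. Fix $t$. For deterministic $h=(h_1,h_2)\in L^2(0,t)$, write $\partial_hX=\mathbb E[X\int_0^th^\top dW]$. The condition $\partial_hO=0$ on $[0,t]$ reads
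$$h_1+F\partial_hY=0 .$$
Given $h_2$, this is a Volterra equation for $h_1$ with a square integrable kernel, so it has exactly one solution. For this $h$, the variable $\int_0^th^\top dW$ is independent of $\mathcal G_t^v$, and hence $\partial_hv=0$ on $[0,t]$. Thus $y=\partial_hY$ satisfies $\dot y=(A-UF)y+Z_2h_2$ and $y_0=0$, so
$$y_s=P_s\int_0^sP^{-1}Z_2h_2\,ds' .$$
For $t=T$ we also have $y_T=\int_0^T\sigma h_2\,ds$. Since $h_2$ is arbitrary, $Z_2=P\sigma$.

For general $t$, it follows that $\partial_hY=P\partial_h\zeta$ and $h_1=-FP\partial_h\zeta$. The latter is exactly the condition $\partial_h\overline O=0$ on $[0,t]$. The Gaussian spaces spanned by $O$ and $\overline O$ on $[0,t]$ therefore have the same orthogonal complement. They coincide, and they contain $Y_t-P_t\zeta_t$ up to a constant. Hence $\mathbb G^v=\mathbb G^U$, and $\widehat Y=Y-P\varepsilon$ is affine in $\overline W$. Itô's formula gives (3.6).

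Conversely, (3.6) implies that $(\widehat Y+P\varepsilon,U,P\sigma)$ solves (2.1), and then $dO=F\widehat Y\,dt+d\overline W$. The same Volterra argument shows that $O$ and $\overline W$ generate the same filtration. So $v$ is admissible. ∎

Call a deterministic pair $(U,\alpha)\in L^2\times L^2$ *feasible* if
$$U=(\Phi-P)K-\Upsilon^{1/2}\alpha .\tag{3.7}$$
Define
$$
\mathcal J(U,\alpha)=c_0+\frac12\int_0^T\Big(\langle P^\top HP-\Phi^\top H\Phi,S\rangle+\langle N_1U,U\rangle+\langle N_2P\sigma,P\sigma\rangle+|\alpha|^2\Big)dt,
$$
where
$$2c_0=\langle(I+G\Upsilon_0)^{-1}G\Phi_0\zeta_0,\Phi_0\zeta_0\rangle+\mathbb E\int_0^T\langle H\Phi\zeta,\Phi\zeta\rangle dt .$$

**Lemma 3.2.** *For each $v\in\mathcal V_{lin}$ there is a feasible pair $(Z_1,\alpha)$ with $\mathcal J(Z_1,\alpha)\le J(v)$. For each feasible pair $(U,\alpha)$ there is $v\in\mathcal V_{lin}$ with $Z_1=U$ and $J(v)\le\mathcal J(U,\alpha)$.*

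*Proof.* Fix $U$. For a solution of (3.6) with any deterministic $L$, put
$$\widehat J(v)=\frac12\mathbb E\Big[\langle G\widehat Y_0,\widehat Y_0\rangle+\int_0^T\big(\langle H\widehat Y,\widehat Y\rangle+\langle Rv,v\rangle\big)dt\Big].$$
Let $\widehat J_0$ be the same quadratic form applied to differences of solutions. When $L=U+PK$, Lemma 3.1 gives
$$
J(v)=\widehat J(v)+\frac12\int_0^T\big(\langle P^\top HP,S\rangle+\langle N_1U,U\rangle+\langle N_2P\sigma,P\sigma\rangle\big)dt .\tag{3.8}
$$

For deterministic $\Lambda\in L^2$, let $(v^\Lambda,\widehat Y^\Lambda,\xi^\Lambda)$ be given by (3.4), with $\overline W$ from (3.5). By (3.1), these processes satisfy (3.6) with $L=\Phi K-\Upsilon\Lambda$. Itô's formula for $\langle\xi^\Lambda,\widehat Y-\widehat Y^\Lambda\rangle$ yields
$$
\widehat J(v)=\widehat J(v^\Lambda)+\int_0^T\langle\Lambda,\Phi K-L-\Upsilon\Lambda\rangle dt+\widehat J_0(v-v^\Lambda).\tag{3.9}
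$$
Applying this with $(v,\Lambda)$ replaced by $(v^\Lambda,0)$ and by $(v^0,\Lambda)$, we find
$$
\widehat J(v^\Lambda)-\widehat J(v^0)=\widehat J_0(v^\Lambda-v^0)=\tfrac12\|\Upsilon^{1/2}\Lambda\|^2 .\tag{3.10}
$$
For $\Lambda=0$ we have
$$\tfrac{d}{dt}\langle\Upsilon\xi,\xi\rangle=\langle H\Phi\widehat\zeta,\Phi\widehat\zeta\rangle-\langle H\widehat Y,\widehat Y\rangle-\langle Rv^0,v^0\rangle,$$
and therefore
$$\widehat J(v^0)=c_0-\frac12\int_0^T\langle\Phi^\top H\Phi,S\rangle dt .\tag{3.11}$$

By (3.9) and (3.10), every $\Lambda\in L^2$ satisfies
$$\widehat J(v)-\widehat J(v^0)\ge\int_0^T\langle\Lambda,\Phi K-L\rangle dt-\tfrac12\|\Upsilon^{1/2}\Lambda\|^2 .$$
The Riesz theorem provides $\alpha$ with $\Phi K-L=\Upsilon^{1/2}\alpha$ and $\frac12\|\alpha\|^2\le\widehat J(v)-\widehat J(v^0)$. Together with (3.8) and (3.11), this proves the first claim.

For the second, choose $\Lambda_j$ such that $\Upsilon^{1/2}\Lambda_j$ converges to the projection of $\alpha$ onto the closure of $\Upsilon^{1/2}L^2$. The map $\Lambda\mapsto v^\Lambda-v^0$ is linear, so $v^{\Lambda_j}$ is Cauchy by (3.10). Its limit satisfies (3.6) with $L=U+PK$ and has cost at most $\mathcal J(U,\alpha)$. ∎

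**Theorem 3.1.** *Let Assumptions A1–A2 hold.*

*(a) Each solution of (3.2)–(3.3) defines a control $v^*\in\mathcal V_{lin}$ satisfying (3.4) with $d\overline W=dO^{v^*}-F\widehat Y\,dt$. Its state is $(\widehat Y+P\varepsilon,U,P\sigma)$, and $J(v^*)=\mathcal J(U,\Upsilon^{1/2}\Lambda)$.*

*(b) System (3.2)–(3.3) has a solution for which $v^*$ minimizes $J$ over $\mathcal V_{lin}$.*

*Proof.* For (a), take $v^*=v^\Lambda$. Since $\Phi K-\Upsilon\Lambda=U+PK$, the claims follow from Lemma 3.1, (3.8), (3.10) and (3.11).

For (b), feasible pairs exist because $0\in\mathcal V_{lin}$. Let $(U_j,\alpha_j)$ be a minimizing sequence for $\mathcal J$. The controls given by Lemma 3.2 are bounded in $L^2$, so $U_j$ is bounded by (2.2). Since $0\le S_j\le\int_0^T\Sigma\,dt$, the sequence $\alpha_j$ is also bounded. Along a subsequence, $(U_j,\alpha_j)$ converges weakly and, by the Arzelà–Ascoli theorem, $(P_j,S_j)$ converges uniformly. The limit is feasible and minimizes $\mathcal J$ by lower semicontinuity.

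Now regard $(P,S,\alpha)\in H^1\times H^1\times L^2$ as the unknown, with $P_T=I$, $S_0=0$ and $U$ given by (3.7). The equations for $P$ and $S$ form a $C^1$ constraint with values in $L^2$. Its derivative in $(P,S)$ is an isomorphism plus a compact operator, so the full derivative has closed range. The Lagrange multiplier rule for such constraints [20] gives $(\lambda_0,\Theta,\Xi)\ne0$, with $\lambda_0\in\{0,1\}$, for which
$$\lambda_0\mathcal J+\int_0^T\Big(\langle\Theta,(A-UF)P-\dot P\rangle+\tfrac12\langle\Xi,\Sigma-KK^\top-\dot S\rangle\Big)dt$$
is stationary.

The derivative of the integrand in $U$ is $\Lambda:=\lambda_0N_1U-\Theta P^\top F^\top$. Its derivative in $K$, including the dependence through (3.7), is $-D$. Variation of $\alpha$ gives $\lambda_0\alpha=\Upsilon^{1/2}\Lambda$. Variation of $P$ and $S$ gives the last two lines of (3.2), with the displayed $H$ and $N_2$ multiplied by $\lambda_0$.

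It remains to exclude $\lambda_0=0$. We first show that
$$\ker\Upsilon_t\subset\ker(\Phi_t-P_t)^\top .\tag{3.12}$$
Let $\Upsilon_tx_t=0$ and $\dot x=-(A+\frac12\Upsilon H)^\top x$ on $[t,T]$. By (3.1), $\langle\Upsilon x,x\rangle$ is nonincreasing, so $\Upsilon x=0$ on $[t,T]$. Then
$$\tfrac d{ds}\,x^\top(\Phi-P)=x^\top UFP=x^\top(\Phi-P)KFP .$$
Since $\Phi_T=P_T$, this proves (3.12).

If $\lambda_0=0$, then $\Upsilon\Lambda=0$, and (3.12) gives $D=\Xi K$. The equation for $\Xi$ is then linear and homogeneous, so $\Xi=0$. The same then holds for $\Theta$, a contradiction. Hence $\lambda_0=1$ and $\alpha=\Upsilon^{1/2}\Lambda$. Part (a) and Lemma 3.2 complete the proof. ∎

## 4 Optimality among nonlinear controls

Fix a solution of (3.2)–(3.3) and its control $v^*$. For $v\in\mathcal L^2_{\mathbb F}$, write $\widetilde v=v-v^*$, and similarly for the states. Put
$$C=(H-\Lambda F)P .$$
Expand the cost around $v^*$, and apply Itô's formula to $\langle\xi,\widetilde Y\rangle$ to rewrite the linear term. This gives
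$$
\begin{aligned}
&J(v)-J(v^*)\ge\frac r2\|\widetilde v\|^2+\ell,\\
&\ell=\mathbb E\int_0^T\big(\langle C\varepsilon,\widetilde Y\rangle+\langle\Theta P^\top F^\top,\widetilde Z_1\rangle+\langle N_2P\sigma,\widetilde Z_2\rangle\big)dt .
\end{aligned}\tag{4.1}
$$
We shall show, in two different ways, that admissibility makes $\ell$ of second order in $\widetilde v$.

Both arguments use the following computation. Let $V$ be a continuous semimartingale, and suppose that
$$dx=-(A^\top x+Hy)\,dt-\Lambda\,dV,\qquad dz=K\,dV,\qquad y=\Upsilon x+\Phi z .$$
Put $q=y-Pz$ and $w=\Xi z+(\Phi-P)^\top x$. By (3.3), $D^\top z+U^\top x=K^\top w-\Lambda^\top q$. Using this and (3.1)–(3.2), we obtain
$$
\begin{aligned}
dq&=(Aq-BR^{-1}B^\top x)\,dt+U(dV+FPz\,dt),&q_T&=0,\\
dw&=\big((KFP)^\top w+C^\top q\big)dt+D(dV+FPz\,dt),&w_T&=0 .
\end{aligned}\tag{4.2}
$$

### 4.1 Weak sensors

**Lemma 4.1.** *Let $X$ be a measurable map on path space. Let $\mu=\int_0^Tg\,dW$, with $g\in L^2$ deterministic, be independent of $X(W)$. If $u\in\mathcal L^2_{\mathbb F}$ and $a$ is a square integrable function of $X(W+\int_0^\cdot u\,dt)$, then*
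$$|\mathbb E\langle a,\mu\rangle|\le2\|g\|\,\|u\|\,(\mathbb E|a|^2)^{1/2}.$$

*Proof.* The law of $W^u=W+\int_0^\cdot u\,dt$ has relative entropy at most $\frac12\|u\|^2$ with respect to Wiener measure (Föllmer's inequality; see [21]). It suffices to treat $a=\phi(X(W^u))$ with $\phi$ bounded. By independence, the functional
$$f=\langle\phi(X),\mu\rangle-\tfrac12\|g\|^2|\phi(X)|^2$$
satisfies $\mathbb Ee^{f(W)}\le1$. The entropy inequality gives $\mathbb Ef(W^u)\le\frac12\|u\|^2$, that is,
$$\mathbb E\Big\langle a,\mu+\int_0^Tgu\,dt\Big\rangle\le\tfrac12\|g\|^2\mathbb E|a|^2+\tfrac12\|u\|^2 .$$
Optimize over real multiples of $a$, and bound $\int_0^Tgu\,dt$ by the Cauchy–Schwarz inequality. ∎

**Theorem 4.1.** *Let Assumptions A1–A2 hold. There is $\delta_0>0$, depending only on the data other than $F$, with the following property. If $\|F\|_\infty\le\delta_0$, then (3.2)–(3.3) has a solution for which*
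$$J(v)\ge J(v^*)+\frac r4\|v-v^*\|^2\qquad\text{for all }v\in\mathcal V_{ad}.$$
*In particular, $v^*$ is the unique optimal control of Problem BLQG.*

*Proof.* At $F=0$ we have $K=U=\Lambda=D=0$. Then (3.2) and its linearization are uniquely solved by finding first $(P,S)$ and then $(\Theta,\Xi)$. The implicit function theorem in $C([0,T])$ gives uniformly bounded solutions for small $\|F\|_\infty$. We use these solutions.

Let $v\in\mathcal V_{ad}$. Feed the observation $O^v$ into the compensator (3.4), and mark the resulting processes with a check. The processes $\check W$ and $O^v$ determine each other through linear equations, so $\check W$ generates $\mathbb G^v$. Put
$$x=\check\xi-\xi,\qquad z=\check\zeta-\widehat\zeta,\qquad \nu=v-\check v=\widetilde v+R^{-1}B^\top x .$$
The process $\nu$ is $\mathbb G^v$-adapted. Identity (4.2) applies with zero initial values and $dV=d\check W-d\overline W=F(\widetilde Y-y)dt$. For $\Delta=\widetilde Y-q$ we have $dV+FPz\,dt=F\Delta\,dt$, and hence
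$$d\Delta=\big((A-UF)\Delta+B\nu\big)dt+\widetilde Z_1dW_1+\widetilde Z_2dW_2,\qquad\Delta_T=0 .$$
Itô's formula for $\langle\varepsilon,w\rangle$ gives
$$\mathbb E\int_0^T\langle C\varepsilon,q\rangle dt=-\mathbb E\int_0^T\langle F^\top D^\top\varepsilon,\Delta\rangle dt .$$
Define $\rho$ by $\rho_0=0$ and
$$d\rho=-\big((A-UF)^\top\rho+(C-F^\top D^\top)\varepsilon\big)dt-\Theta P^\top F^\top dW_1-N_2P\sigma\,dW_2 .$$
Itô's formula for $\langle\rho,\Delta\rangle$ now turns (4.1) into
$$\ell=\mathbb E\int_0^T\langle B^\top\rho,\nu\rangle dt .\tag{4.3}$$

We claim that $\rho_t$ is independent of $\overline W|_{[0,t]}$. By (3.2) and (3.5), the difference $\mathbb E[\rho\varepsilon^\top]-\Theta$ solves a homogeneous linear equation with zero initial value, so it vanishes. Consequently,
$$\tfrac d{ds}\mathbb E[\rho_s\overline W_s^\top]=-(A-UF)^\top\mathbb E[\rho_s\overline W_s^\top],$$
and $\mathbb E[\rho_s\overline W_s^\top]=0$. For $t\ge s$, the function $t\mapsto\mathbb E[\rho_t\overline W_s^\top]$ solves the same equation and also vanishes. The variables are jointly Gaussian, so the claim follows.

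Finally, $(\varepsilon-z,\check W)$ solves (3.5) with $W_1$ replaced by $W_1+\int_0^\cdot F\Delta\,dt$. Apply Lemma 4.1 with $X(W)=\overline W|_{[0,t]}$, $\mu=B_t^\top\rho_t$, $a=\nu_t$ and $u=(F\Delta,0)$. Integration in $t$ gives $|\ell|\le c\|F\Delta\|\,\|\nu\|$. By (2.2) and Gronwall's inequality, $\|\Delta\|+\|\nu\|\le c\|\widetilde v\|$. Thus $|\ell|\le c\|F\|_\infty\|\widetilde v\|^2$, and (4.1) completes the proof. ∎

### 4.2 Strong sensors

The next two lemmas hold for every $F$. The first extends the relation $Z_2=P\sigma$ to nonlinear controls and requires no smoothness of the feedback law.

**Lemma 4.2.** *Let $v\in\mathcal V_b\cup\mathcal V_{lin}$. There is a bounded adapted $n\times n$ process $p$ such that*
$$p_T=I,\qquad p-\int_0^\cdot(A-Z_1F)p\,dt\ \text{ is a martingale},\qquad Z_2=p\sigma .$$
*Moreover, for every bounded deterministic $h$, with $b_t=\int_0^t\sigma h\,ds$,*
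$$\mathbb E\Big[\int_0^th^\top dW_2-\int_0^t(Fpb)^\top dW_1\,\Big|\,\mathcal G^v_t\Big]=0 .\tag{4.4}$$

*Proof.* For linear controls, this was shown in the proof of Lemma 3.1. Let $v$ be bounded.

*Step 1: a reference measure.* Let $P^0$ solve $\dot P^0=AP^0$ with $P^0_T=I$. The process $Y-P^0\zeta$ and its drift are bounded. Itô's formula for its square shows that $\int Z\,dW$ is a BMO martingale, where $Z=(Z_1,Z_2)$. By the John–Nirenberg inequality [22], $\mathbb E[\exp(\gamma\int_t^T|Z|^2ds)|\mathcal F_t]$ is uniformly bounded for some $\gamma>0$. Hence
$$\mathbb E\Big[\exp\Big(a\int_t^T|Z|\,ds\Big)\Big|\mathcal F_t\Big]\le c_a\qquad\text{for every }a>0 .\tag{4.5}$$

Conditionally on $W_2$, the process $Y$ is bounded. Thus the stochastic exponential $\mathcal E(-\int(FY)^\top dW_1)$ defines a probability $\mathbb Q\sim\mathbb P$, under which $(O,W_2)$ is an $\mathbb F$-Brownian motion. The state equation becomes
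$$dY=\big((A-Z_1F)Y+Bv\big)dt+Z_1\,dO+Z_2\,dW_2,\qquad Y_T=\zeta_T,\tag{4.6}$$
where $v$ is a fixed functional of $O$.

*Step 2: comparison.* Let $|\tau|\le1$. Suppose that $(Y',Z')$ solves (4.6) with the same $O$ and $v$, but with $W_2$ replaced by $W_2'=W_2+\tau\int_0^\cdot h\,dt$, also in the terminal value. Suppose that $\delta=Y'-Y$ is bounded. Put $dW_1'=dW_1-F\delta\,dt$. Then $W'$ is a Brownian motion under the measure $\mathbb P'$ given by
$$\frac{d\mathbb P'}{d\mathbb P}=\mathcal E\Big(\int(F\delta)^\top dW_1-\tau\int h^\top dW_2\Big)_T,\tag{4.7}$$
and
$$d\delta=\big((A-Z_1F)\delta+\tau Z_2h\big)dt+(Z'-Z)\,dW',\qquad\delta_T=\tau b_T .$$
Let $\partial_s\Psi_{t,s}=-\Psi_{t,s}(A-Z_1F)_s$ with $\Psi_{t,t}=I$. The integrands in (4.7) are bounded, so (4.5) also holds under $\mathbb P'$ by the Cauchy–Schwarz inequality. This justifies taking conditional expectations in the equation for $\Psi_{t,s}\delta_s$:
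$$\delta_t=\tau\,\mathbb E'\Big[\Psi_{t,T}b_T-\int_t^T\Psi_{t,s}Z_2h\,ds\,\Big|\,\mathcal F_t\Big].\tag{4.8}$$
In particular, $|\delta|\le c|\tau|$, where $c$ depends on $Y'$ only through the assumed bound on $\delta$.

*Step 3: translation.* Steps 1 and 2 remain valid in any larger filtration in which $(O,W_2)$ is a $\mathbb Q$-Brownian motion. We use the Yamada–Watanabe argument [23]. Under $\mathbb Q$, join two copies of $(Y,Z)$ conditionally independently given $(O,W_2)$. Step 2 with $\tau=0$ shows that they coincide. Hence $(Y,Z)$ is an adapted functional of $(O,W_2)$.

Evaluate this functional at $(O,W_2')$. The result $(Y',Z')$ satisfies the hypotheses of Step 2, with a bound on $\delta$ independent of $\tau$. By the Cameron–Martin formula, $(O,W_2')$ has under $\mathbb P'$ the law that $(O,W_2)$ has under $\mathbb P$. In particular, the law of $O$ is the same under both measures.

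*Step 4: differentiation.* Put $p_t=\mathbb E[\Psi_{t,T}|\mathcal F_t]$. It is bounded by (4.5), and it has the stated drift because $\Psi_{0,t}p_t$ is a martingale. The integrands in (4.7) are $O(\tau)$. Therefore (4.8) gives, with a uniform error,
$$\frac{\delta_t}{\tau}=p_tb_t+\mathbb E\Big[\int_t^T\Psi_{t,s}(p\sigma-Z_2)h\,ds\,\Big|\,\mathcal F_t\Big]+O(\tau).$$
If $h=0$ on $[0,t]$, then $b_t=0$ and, by adaptedness, $\delta_t=0$. The conditional expectation above does not involve $h|_{[0,t]}$, so it vanishes for every $h$ and $t$. Thus $\int_0^\cdot\Psi_{0,s}(p\sigma-Z_2)h\,ds$ is a continuous martingale of finite variation, which proves $Z_2=p\sigma$.

We conclude that $\delta/\tau\to pb$. Differentiating $\mathbb E'[a]=\mathbb E[a]$ at $\tau=0$, for bounded $\mathcal G_t^v$-measurable $a$, gives (4.4). ∎

**Lemma 4.3.** *Let $v\in\mathcal V_b\cup\mathcal V_{lin}$ and $\widetilde p=p-P$. Let $\Gamma$ be any solution of $\dot\Gamma=\Gamma KFP-A^\top\Gamma-C$. Define*
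$$\beta=\Theta-\Gamma S,\qquad d\eta=-KFP\eta\,dt+S\widetilde p^\top F^\top dW_1,\quad\eta_0=0 .$$
*Then*
$$\ell=\mathbb E\int_0^T\big(\langle\Gamma\eta,B\widetilde v\rangle-\langle\beta,\widetilde Z_1F\widetilde p\rangle\big)dt .\tag{4.9}$$

*Proof.* Itô's formula for $\langle\Gamma\varepsilon,\widetilde Y\rangle$, together with $\widetilde Z_2=\widetilde p\sigma$, transforms (4.1) into
$$\ell=\mathbb E\int_0^T\big(\langle\Gamma\varepsilon,B\widetilde v\rangle+\langle\beta,\widetilde Z_1FP\rangle+\langle(N_2P+\Gamma)\Sigma,\widetilde p\rangle\big)dt .\tag{4.10}$$

Let $e(t,s)$ be the fundamental matrix of $-KFP$. For $a\in\mathbb R^n$, take $h_s=\sigma_s^\top e(t,s)^\top a$ in (4.4). The equation for $S$ gives $b_s=S_se(t,s)^\top a$, so (4.4) says that
$$\mathbb E[\varepsilon_t-\eta_t\,|\,\mathcal G_t^v]=0 .$$
Since $\varepsilon_t$ is centered and independent of $v_t^*$, we obtain
$$\mathbb E\langle\Gamma\varepsilon,B\widetilde v\rangle=\mathbb E\langle\Gamma\eta,B\widetilde v\rangle+\mathbb E\langle\Gamma\eta,Bv^*\rangle .\tag{4.11}$$

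Apply (4.2) with $(x,z,V)=(\xi,\widehat\zeta,\overline W)$, so that $dV+FPz\,dt=d\overline O$. The process $\omega=w+\Gamma^\top q$ satisfies $\omega_T=0$ and
$$d\omega=\big((KFP)^\top\omega+\Gamma^\top Bv^*\big)dt+(D+\Gamma^\top U)(FP\zeta\,dt+dW_1).$$
We have $\mathbb E[\eta_t\zeta_t^\top]=0$, because $\eta_t$ is a stochastic integral against $W_1$. Hence Itô's formula for $\langle\eta,\omega\rangle$ gives
$$\mathbb E\int_0^T\langle\Gamma\eta,Bv^*\rangle dt=-\mathbb E\int_0^T\langle F^\top(D^\top+U^\top\Gamma)S,\widetilde p\rangle dt .\tag{4.12}$$

The drift of $\widetilde p$ is $(A-UF)\widetilde p-\widetilde Z_1FP-\widetilde Z_1F\widetilde p$. Since $\beta_0=0$ and $\widetilde p_T=0$,
$$\mathbb E\int_0^T\langle\beta,\widetilde Z_1FP\rangle dt=\mathbb E\int_0^T\big(\langle\dot\beta+(A-UF)^\top\beta,\widetilde p\rangle-\langle\beta,\widetilde Z_1F\widetilde p\rangle\big)dt .\tag{4.13}$$
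Finally, (3.2) gives
$$\dot\beta+(A-UF)^\top\beta=F^\top(D^\top+U^\top\Gamma)S-(N_2P+\Gamma)\Sigma .$$
Substituting (4.11)–(4.13) into (4.10), all terms cancel except those in (4.9). ∎

**Assumption A3.** $F=\lambda F^\circ$, where $\lambda>0$ and $F^\circ$ is bounded. The matrices $F^{\circ\top}F^\circ$ and $\Sigma$ are uniformly positive definite, and $N_2$ is Lipschitz in time.

**Theorem 4.2.** *Let Assumptions A1–A3 hold. For all sufficiently large $\lambda$, with the other data fixed, (3.2)–(3.3) has a solution for which*
$$J(v)\ge J(v^*)+\frac r4\|v-v^*\|^2\qquad\text{for all }v\in\mathcal V_b\cup\mathcal V_{lin}.$$

*Proof.* All constants below are independent of $\lambda$ and $v$.

*Step 1: rescaling.* Put $P^\circ=(I+\Upsilon N_2)^{-1}\Phi$ and $M=N_2P^\circ$. These functions are Lipschitz, $P^\circ$ has a bounded inverse, and $\Phi-P^\circ=\Upsilon M$. Introduce $\bar S=\lambda S$ and new unknowns $X=(\pi,\vartheta,\chi)$ by
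$$P=P^\circ+\pi,\qquad\lambda\Theta=\vartheta-M\bar S,\qquad\Xi=M^\top\Upsilon M-M^\top\pi-\pi^\top M+\chi .$$
With $Q=F^\circ P$ and $\Lambda_1=\Lambda-MK$, relations (3.3) become
$$
\begin{aligned}
K&=\bar SQ^\top,&D&=\chi K+M^\top U+\pi^\top\Lambda_1,\\
U&=-\pi K-\Upsilon\Lambda_1,&\Lambda_1&=N_1U-\vartheta Q^\top .
\end{aligned}
$$
Let a prime denote differentiation in $\tau=\lambda t$. System (3.2) becomes $\bar S'=\Sigma-KK^\top$, $\bar S(0)=0$, and
$$
\begin{aligned}
\pi'&=-UQ+f_1,&\pi(\lambda T)&=0,\\
\vartheta'&=\Lambda_1K^\top-N_2\pi\Sigma+F^{\circ\top}K^\top\chi\bar S+f_2,&\vartheta(0)&=0,\\
\chi'&=\chi KQ+(KQ)^\top\chi+f_3,&\chi(\lambda T)&=0 .
\end{aligned}\tag{4.14}
$$
Here
$$
\begin{aligned}
f_1&=O(\lambda^{-1}),\\
f_2&=F^{\circ\top}(U^\top\vartheta+\Lambda_1^\top\pi\bar S)+O(\lambda^{-1}),\\
f_3&=\pi^\top\Lambda_1Q+Q^\top\Lambda_1^\top\pi+O(\lambda^{-1}),
\end{aligned}
$$
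and each $O(\lambda^{-1})$ is $\lambda^{-1}$ times a polynomial in $(X,\bar S)$ with bounded coefficients.

Suppose that $\|X\|_\infty$ is below a fixed small constant. Then $Q^\top Q$ is bounded and uniformly positive definite. Comparison with scalar Riccati equations gives
$$c^{-1}\min(\tau,1)I\le\bar S\le cI .$$
Along $x'=-KQx$ we have $\langle\bar S^{-1}x,x\rangle'\le-|Qx|^2$. The fundamental matrix of $-KQ$ therefore satisfies
$$|e(\tau_2,\tau_1)|\le c\exp\big(-(\tau_2-\tau_1)/c\big),\qquad\tau_1\le\tau_2 .\tag{4.15}$$
Also, $f=(f_1,f_2,f_3)$ satisfies $\|f\|_\infty\le c(\lambda^{-1}+\|X\|_\infty^2)$.

*Step 2: a uniform linear estimate.* Freeze $Q,\bar S,K$ and $f$, so that (4.14) is linear in $X$. We claim that every solution satisfies
$$\|X\|_\infty\le c\|f\|_\infty .\tag{4.16}$$
For $\chi$ this follows from (4.15), and we may then absorb the term containing $\chi$ into $f_2$. Put
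$$\mathcal D^2=\langle N_1U,U\rangle+\langle\Upsilon\Lambda_1,\Lambda_1\rangle+\langle N_2\pi\sigma,\pi\sigma\rangle .$$
The first two equations give
$$
\begin{aligned}
\pi'&=\pi KQ+\Upsilon\Lambda_1Q+f_1,\\
\vartheta'&=-\vartheta(KQ)^\top+N_1UK^\top-N_2\pi\Sigma+f_2,\\
\langle\pi,\vartheta\rangle'&=-\mathcal D^2+\langle f_1,\vartheta\rangle+\langle\pi,f_2\rangle .
\end{aligned}
$$
Fix $\tau_0$, and let $|g|_\gamma^2=\int_0^{\lambda T}\exp(-\gamma|\tau-\tau_0|)|g|^2d\tau$. By the first two lines, (4.15) and Young's convolution inequality,
$$|\pi|_\gamma+|\vartheta|_\gamma\le c(|\mathcal D|_\gamma+|f|_\gamma),$$
uniformly for small $\gamma$. Since $\langle\pi,\vartheta\rangle$ vanishes at both endpoints, the third line gives
$$|\mathcal D|_\gamma^2\le\gamma|\pi|_\gamma|\vartheta|_\gamma+|f|_\gamma(|\pi|_\gamma+|\vartheta|_\gamma).$$
For a fixed small $\gamma$, it follows that $|\pi|_\gamma+|\vartheta|_\gamma\le c\|f\|_\infty$. The equations then bound the $H^1$ norm on a unit interval containing $\tau_0$, which proves (4.16). In particular, the linear boundary value problem has at most one solution, and hence exactly one.

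*Step 3: a fixed point.* Given a continuous $X$, compute $Q,\bar S,K,f$ from it and solve the linear problem. This map is continuous and compact in the uniform norm. It sends a small ball of radius $\varrho$ into the ball of radius $c(\lambda^{-1}+\varrho^2)$. For large $\lambda$, Schauder's theorem with $\varrho=2c/\lambda$ gives a solution of (3.2)–(3.3) with $X=O(\lambda^{-1})$.

*Step 4: verification.* In Lemma 4.3, choose $\Gamma_T=-M_T$ and write $\Gamma=-M+\Gamma_1$. Then
$$\Gamma_1'=\Gamma_1KQ-\lambda^{-1}A^\top\Gamma_1+\Lambda_1Q+O(\lambda^{-1}).$$
By (4.15), $\Gamma_1=O(\lambda^{-1})$. Hence $\lambda\beta=\vartheta-\Gamma_1\bar S=O(\lambda^{-1})$.

Return to the time variable $t$. Since $|S||F|\le c$, the Itô isometry and (4.15) give $\|\eta\|\le c\lambda^{-1/2}\|\widetilde p\|$. Since $\Sigma$ is uniformly positive definite,
$$\|\widetilde p\|\le c\|\widetilde p\sigma\|=c\|\widetilde Z_2\|\le c\|\widetilde v\| .$$
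Thus (4.9) and (2.2) give $|\ell|\le c\lambda^{-1/2}\|\widetilde v\|^2$. The theorem follows from (4.1). ∎

## 5 One-dimensional case

Throughout this section, $n=m=k=d=1$, $A=G=0$, $B=1$, $\zeta_0=0$, and $F=\lambda\ne0$ is constant.

### 5.1 Special case: $H=N_1=0$

Let $R=\sigma=1$, let $N_2\ge0$ be constant, and let $\lambda$ be small enough for Theorem 4.1. Then
$$\Upsilon_t=T-t,\qquad\Phi=1,\qquad P_t=\exp\Big(\lambda\int_t^TU\,ds\Big).$$
If $N_2=0$, the optimal control is zero and $P\equiv1$.

If $N_2>0$, then $U\not\equiv0$. Indeed, $U\equiv0$ would give successively $P=1$, $\Lambda=0$, $\Theta=0$ and $\Xi=0$, contradicting the equation for $\Theta$. So the optimal filter depends on the weight $N_2$, and separation fails, as it does in the discrete-time model of [11].

For $N_2>0$, the optimal control is not adapted to the uncontrolled observation $O^0=\lambda\int_0^\cdot\zeta\,dt+W_1$. Otherwise, in the notation of Lemma 3.1, we would have $\partial_hv^*=0$ whenever $h_1=-\lambda\int_0^\cdot h_2\,dt$. Applying $\partial_h$ to $Y_T=\zeta_T$ would give $P_t=1+\lambda\int_t^TU\,ds$. Comparison with the exponential formula forces $U\equiv0$.

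The processes adapted to $O^0$ form a closed subspace of $\mathcal L^2_{\mathbb F}$. By Theorem 4.1, requiring controls to be adapted to both $O^v$ and $O^0$, as one may do for forward observations [9, 10], therefore strictly increases the value.

### 5.2 Special case: $N_2=0$

Let $T=6$ and $\sigma=\mathbf 1_{[0,1]}$, and consider
$$J_r(v)=\frac12\mathbb E\Big[\int_4^5Y^2dt+\int_0^6(Z_1^2+rv^2)\,dt\Big],\qquad r>0 .$$

**Theorem 5.1.** *For every $\lambda\ne0$,*
$$\inf_{r>0}\ \inf_{v\in\mathcal V_{lin}}J_r(v)>0,\qquad\text{whereas}\qquad\lim_{r\downarrow0}\ \inf_{v\in\mathcal V_b}J_r(v)=0 .$$
*The second statement remains true if only bounded feedback laws with a unique closed-loop solution are allowed.*

We use the following form of the Cole–Hopf transformation, which is an explicit instance of the four step scheme [24].

**Lemma 5.1.** *Let $f(\omega,x)$ be $\mathcal F_s\otimes\mathcal B(\mathbb R)$-measurable, and bounded and Lipschitz in $x$ for each $\omega$, with $\mathbb E\sup_x|f|^2<\infty$. Then*
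$$X_t=\int_s^tY\,dt'+W_{1t}-W_{1s},\qquad Y_t=\mathbb E[f(X_{s+1})|\mathcal F_t],\qquad s\le t\le s+1,$$
*has a unique solution. Given $\mathcal F_s$, the variable $X_{s+1}$ has mean $Y_s$ and density proportional to $\exp(\int_0^xf-x^2/2)$.*

*Proof.* Condition on $\mathcal F_s$. Let $w(t,\cdot)$ be the convolution of $\exp\int_0^\cdot f$ with the centered Gaussian law of variance $s+1-t$, and put $u=w_x/w$. Then $u$ and $u_x$ are bounded, and
$$u_t+uu_x+\tfrac12u_{xx}=0,\qquad u(s+1,\cdot)=f .$$
Solving $dX=u(t,X)dt+dW_1$ and setting $Y=u(t,X)$ gives a solution. Girsanov's theorem gives the density, and the mean is $Y_s$ because $Y$ is a martingale. For any solution, Itô's formula gives
$$Y_t-u(t,X_t)=\mathbb E\Big[\int_t^{s+1}u_x\,(Y-u)\,dt'\,\Big|\,\mathcal F_t\Big].$$
Gronwall's inequality yields $Y=u(t,X)$, and uniqueness follows. ∎

*Proof of Theorem 5.1.* Multiplying the state and the control by $\lambda$ multiplies the cost by $\lambda^2$. We may therefore take $F=1$ and $\sigma=\lambda\mathbf 1_{[0,1]}$. Write $\theta=\zeta_T$, which is $\mathcal F_1$-measurable with law $N(0,\lambda^2)$.

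*Step 1: linear controls.* By Lemma 3.1,
$$2J_r(v)\ge\int_0^6U^2dt+\int_4^5P^2S\,dt,\qquad P_t=\exp\int_t^6U\,ds .$$
If $\int_0^6U^2dt\le1$, then $e^{-3}\le P\le e^3$, so $\dot S\ge\lambda^2\mathbf 1_{[0,1]}-e^6S^2$. Thus $S$ has a positive lower bound on $[4,5]$ depending only on $\lambda$. This proves the first statement.

*Step 2: the nonlinear law.* Fix $\delta>0$. Choose thresholds $\theta_1<\dots<\theta_N$ and levels $\mu_0,\dots,\mu_N$ such that
$$\mathbb E(\theta-\mu_{j(\theta)})^2\le\delta,\qquad j(\theta)=\#\{i:\theta_i<\theta\}.$$
Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $(-\infty,-1]$ and $\phi(x)+\phi(-x)=1$. Let $a$ be large; the constants below do not depend on $a$. Put $\phi_i(x)=\phi(x-(i-\frac12)a)$ for $1\le i\le N$, and
$$s=a\sum_i\phi_i,\qquad\kappa=1+(a^3-a)\sum_i\phi_i',\qquad b=s-a^3\sum_i\theta_i\phi_i' .$$

Call the intervals $|x-(i-\frac12)a|<1$ the *gaps*. Their complement consists of intervals $\mathcal I_0,\dots,\mathcal I_N$, and on $\mathcal I_j$ we have $\kappa=1$ and $b=ja$. Let $\mu(x)=\mu_j$ on $\mathcal I_j$, and $\mu(x)=0$ in the gaps. Let $[x']$ denote the truncation of $x'$ to $[-a^4,a^4]$, and put
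$$g(x,x')=\Big(1-\frac1{\kappa(x)}\Big)[x']+\frac{b(x)}{\kappa(x)} .$$
With $X=O_2-O_1$ and $X'=O_3-O_2$, use the bounded law
$$v=-\big(g(X,X')+\mu(X)\big)\mathbf 1_{(3,4]}+\mu(X)\mathbf 1_{(5,6]} .\tag{5.1}$$
The second measurement is used only when the first falls in a gap. We shall see that this almost never happens, yet its anticipation drives $X$ into $\mathcal I_{j(\theta)}$.

*Step 3: the closed loop.* Under (5.1), any solution satisfies $Z_1=0$ on $[3,6]$ and
$$Y_t=\theta-\mu(X)\ \text{ on }[4,5],\qquad Y_t=\mathbb E[\theta+g(X,X')|\mathcal F_t]\ \text{ on }[0,3].$$
Apply Lemma 5.1 on $[2,3]$ with $f=\theta+g(X,\cdot)$. Put $h(\theta,x)=\kappa(x)\theta+b(x)$. We obtain $Y_2=\bar h(\theta,X)$, where $\bar h$ is the mean of the density in $x'$ proportional to
$$\exp\Big(-\frac{(x'-h)^2}{2\kappa}\Big)\exp\Big(-\frac12\Big(1-\frac1\kappa\Big)(|x'|-a^4)_+^2\Big).\tag{5.2}$$
The function $\bar h$ is smooth in $x$, equals $h$ outside the gaps, and satisfies $|\bar h-\theta|\le\sup|g|$.

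Lemma 5.1 on $[1,2]$, with $f=\bar h(\theta,\cdot)$, now determines $X$ uniquely. Then $X'$ is determined, and $Y_t=\mathbb E[Y_1|\mathcal F_t]$ on $[0,1]$. These constructions also produce a solution. Thus the closed loop is uniquely solvable, and $v\in\mathcal V_b$.

Square integrable functions of $\theta$ are orthogonal to stochastic integrals against $W_1$. Hence
$$2J_r(v)\le\mathbb E(\theta-\mu(X))^2+\mathbb E\big(g(X,X')-aj(\theta)\big)^2+r\|v\|^2 .\tag{5.3}$$

*Step 4: the law of $X$.* Suppose that $|\theta|\le\sqrt a$. Then $|h|\le ca^{7/2}$ and $\kappa\le ca^3$. The second factor in (5.2) lies in $[0,1]$ and equals one for $|x'-h|\le a^4/2$. Chebyshev's inequality gives, for large $a$,
$$|\bar h-h|\le\frac{2\kappa a^{-4}}{1-4\kappa a^{-8}}\le1 .$$
The gaps have total length $2N$. By Lemma 5.1, the conditional density of $X$ is therefore at most $e^{4N}e^{\psi}/\int e^\psi$, where
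$$\psi(x)=\int_0^xh-\frac{x^2}2=\theta\,(x-s(x))+a^3\sum_i(\theta-\theta_i)\phi_i(x)+\int_0^xs-\frac{x^2}2 .$$

Put $m_j=\sum_{i\le j}(\theta-\theta_i)$. Its maximum $m^*$ is attained at $j(\theta)$, and $m_j\le m^*-\min_i|\theta-\theta_i|$ for every other $j$. On $\mathcal I_j$, the symmetry of $\phi$ gives $\int_0^xs-x^2/2=-(x-ja)^2/2$, so
$$\psi(x)=a^3m_j+\frac{\theta^2}2-\frac12(x-ja-\theta)^2 .$$
For large $a$, the interval $\mathcal I_j$ contains $[ja+\theta-1,ja+\theta+1]$. Thus $\int e^\psi\ge\exp(a^3m^*+\theta^2/2)$.

In a gap, $|x-s(x)|\le a$, and $\sum_i(\theta-\theta_i)\phi_i(x)$ is a convex combination of two consecutive $m_j$. Hence, for large $a$,
$$\psi(x)\le a^3m^*+a^{3/2}+2a-\frac12\Big(\frac a2-1\Big)^2\le a^3m^*-\frac{a^2}{10}.$$
Consequently, when $|\theta|\le\sqrt a$,
$$
\begin{aligned}
\mathbb P(X\text{ is in a gap}\,|\,\theta)&\le ce^{-a^2/10},\\
\mathbb P(X\in\mathcal I_j\,|\,\theta)&\le c\exp\big(-a^3\min_i|\theta-\theta_i|\big),\qquad j\ne j(\theta).
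\end{aligned}
$$
Since $\theta$ has a bounded density and Gaussian tails, integration gives
$$\mathbb P(X\text{ is in a gap})\le ce^{-a/c},\qquad\mathbb P(X\notin\mathcal I_{j(\theta)})\le ca^{-3}.$$

*Step 5: the cost.* We have $g=ja$ when $x\in\mathcal I_j$, and $|g|\le ca^4$ everywhere. Therefore
$$
\begin{aligned}
\mathbb E\big(g(X,X')-aj(\theta)\big)^2&\le ca^{-1}+ca^8e^{-a/c},\\
\mathbb E(\theta-\mu(X))^2&\le\delta+ca^{-3/2}.
\end{aligned}
$$
Fix $a$ so large that the sum is at most $2\delta$. The control (5.1) does not depend on $r$, so (5.3) gives $\limsup_{r\downarrow0}J_r(v)\le\delta$. Since $\delta$ is arbitrary, the proof is complete. ∎

**Remark 5.1.** The theorem remains true if $r$ is added to each of $G,H,N_2$, so that all weights are strictly positive. The linear lower bound is preserved, and the cost of the fixed control (5.1) increases by $O(r)$.

## 6 Conclusion

When the state of a BSDE is measured through noise, both the separation principle and the optimality of linear feedback can fail, and the loss from linear feedback can be arbitrarily large. A best linear control nevertheless always exists and is given by (3.1)–(3.4). It is optimal among all admissible controls for weak sensors. Under Assumption A3, it is optimal among bounded and linear controls for strong sensors.

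We have not determined the exact region of linear optimality, nor whether Theorem 4.2 extends to unbounded nonlinear controls. The generator in [6] also contains $C_1Z_1+C_2Z_2$, and its terminal state need not be Gaussian. With either feature, the optimal control is in general non-Gaussian even for $F=0$, and these cases are not covered here.
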